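\documentclass[12pt]{amsart}

\usepackage{amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Dom}{\operatorname{Dom}}
\newcommand{\Spec}{\operatorname{Spec}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\res}{\mathrm{res}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Resolution of Quadratic Projection Methods]
{The Resolution Limit of Quadratic Projection Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
Quadratic projection methods see a self-adjoint operator $A$ through three
Gram matrices on a finite dimensional space $\cL\subset\Dom(A)$. We find, up
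to absolute constants, the largest $h$ such that every closed set with gaps
shorter than $h$ is the spectrum of a self-adjoint operator with the same
matrices. It is the least trace norm of $[A,\rho]$ over the density matrices
$\rho$ on $\cL$. We give versions for a class of energy dependent scales and
for inexact matrices in an arbitrary basis.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Pollution-free methods and their data}
Let $A$ be a self-adjoint operator in a complex Hilbert space $\cH$, and let
$e_1,\dots,e_n$ be a basis of a trial space $\cL\subset\Dom(A)$. Put
\begin{equation}\label{data}
 [A_0]_{jk}=\langle Ae_k,Ae_j\rangle,\quad
 [A_1]_{jk}=\langle Ae_k,e_j\rangle,\quad
 [A_2]_{jk}=\langle e_k,e_j\rangle .
\end{equation}
The Galerkin method uses only $A_1$ and $A_2$, and it can return spurious
eigenvalues in gaps of the essential spectrum. Several remedies bring in $A_0$.
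The quadratic method of \cite{da}, \cite{sh1} and \cite{lesh} solves

\medskip
\ \hspace{.3in}(Q)\hspace{.3in}
find $\zeta\in\C$ such that $\det[A_0-2\zeta A_1+\zeta^2A_2]=0$.
\medskip

\noindent Davies and Plum \cite{dapl} work instead with the function
\[
 F(x)=\min_{0\ne u\in\cL}\frac{\|(A-x)u\|}{\|u\|},\qquad x\in\R,
\]
from which they recover the bounds of Lehmann \cite{le} and of Zimmermann and
Mertins \cite{zime}. Neither approach pollutes, because
$\dist[x,\Spec(A)]\le F(x)$, and $F(\Re\zeta)\le|\Im\zeta|$ for each solution
of (Q).

Boulton and Strauss \cite{bost} asked what can be learnt about $\Spec(A)$ when
the matrices \eqref{data} are known only approximately. For errors of norm at
most $\varepsilon$, they showed that every solution of the perturbed problem
obeys
\begin{equation}\label{bs}
 \dist[\Re\zeta,\Spec(A)]\le|\Im\zeta|+\beta^{-1}(1+|\zeta|)\sqrt{\varepsilon},
\end{equation}
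where $\beta^2$ is the least eigenvalue of $A_2$. They also proved that
convergence to discrete eigenvalues is stable. The essential spectrum, on the
other hand, can be missed by (Q), see \cite{sh2}. These results describe what
particular methods achieve. Our subject is the limit imposed on all of them by
the data \eqref{data}.

\subsection{The resolution of a trial space}
Call a closed set $S\subset\R$ \emph{compatible} if $S=\Spec(A')$ for a
self-adjoint operator $A'$, in some Hilbert space, which has exactly the
matrices \eqref{data} with respect to some $e_1',\dots,e_n'\in\Dom(A')$. No
argument based on \eqref{data} alone can rule out that such a set is the
spectrum of $A$.

The \emph{gaps} of $S$ are the components of $\R\setminus S$. We say that $S$
has \emph{mesh} $h$ if none of them is longer than $h$. The \emph{resolution}
of the trial space is
\[
 \res=\sup\{h\ge0:\text{every closed set of mesh $h$ is compatible}\}.
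\]
Below this scale the matrices cannot tell the whole line from a lattice or a
Cantor set. Above it they exclude at least one of the candidates.

The problem of opening a \emph{single} gap is classical. By the optimality of
Lehmann's intervals \cite{le}, or by Krein's theorem on extensions with a gap
\cite{kr}, the half-length which can be kept free of spectrum around $x$ is
governed by $F(x)$. Clearly $\res\le2\min F$, and one might expect the two
sides to be comparable. They are not. In Section~\ref{case} we give an example
where $\min F\ge1/\sqrt2$ and $\res\le2\pi/\sqrt n$.

Extensions with several gaps have been described in terms of boundary
conditions by Derkach and Malamud \cite{dema}. The dual problem, on matrix
polynomials which are positive on a disconnected set, is studied by Zalar
\cite{za} and by Jindal and Zalar \cite{jiza}. When $A$ is multiplication by
the independent variable and $\cL$ consists of polynomials, bounding $\res$
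from below amounts to finding positive quadrature rules on all sufficiently
dense sets of nodes. Such rules are known to follow from
Marcinkiewicz--Zygmund inequalities, see \cite{mnw} for spheres. For general
$A$ and $\cL$, these works do not determine the size of $\res$.

\subsection{Resolution and commutators}
A \emph{state} is a non-negative operator $\rho$ of trace one with range in
$\cL$. Let $\|\cdot\|_1$ be the trace norm and
\[
 \kappa=\min\{\|[A,\rho]\|_1:\rho\text{ is a state}\}.
\]
This is a convex problem in one $n\times n$ matrix, and it depends only on
\eqref{data}. Our main result, Theorems~\ref{upper} and \ref{lower}, is that
\begin{equation}\label{main}
 \frac{\kappa}{\sqrt2}\le\res\le\pi\kappa
\end{equation}
for every self-adjoint $A$ and every finite dimensional $\cL\subset\Dom(A)$.
Restricting the minimum to states of rank one gives $2\min F$. Thus what $F$
misses about the resolution is accounted for by states of higher rank.

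The constant $\kappa$ is a non-commutative analogue of Cheeger's constant;
almost commutation in trace norm is familiar from Connes' form of the F\o lner
condition \cite{co}. By duality, $\kappa$ is also the best constant in a
positive commutator estimate on $\cL$, of the kind used by Kato \cite{ka} and
Mourre \cite{mo}. The substance of \eqref{main} is the left inequality. It says
that one such estimate is enough to open infinitely many gaps at once, in
arbitrary positions, with no loss depending on $n$.

We prove the right inequality in Section~\ref{up} and the left one in
Section~\ref{low}. In both we also let the mesh vary with the energy, in
proportion to a function $\delta$ satisfying the sublinear growth condition
\eqref{scale}. The constants then depend on the exponent in that condition, and
the comparison holds for meshes up to $\delta$ itself. Section~\ref{low} ends
with a consequence in extension theory. A densely defined symmetric operator
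has a uniformly positive commutator with a bounded self-adjoint operator if, and
only if, it embeds in $-i\,d/ds$ acting on vector-valued functions which vanish
at the ends of a bounded interval. J\o rgensen and Muhly \cite{jomu} studied
related extensions under an exact Weyl relation; here only an inequality is
assumed.

In Section~\ref{noise} we return to the question of \cite{bost}. We find the
order of the resolution, when it is at most $1$, for matrices with errors of
size $\varepsilon$. The constants do not depend on $n$ or on the conditioning
of the basis. Section~\ref{case} contains two examples.

Throughout, the competing operator $A'$ is only required to be self-adjoint.
Prior information, such as semiboundedness, is not taken into account. We do
not know the best constants in \eqref{main}.

\section{Upper Bounds for the Resolution}\label{up}

We first fix the notation. Inner products are linear in the first entry,
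$fg^*$ is the operator $\langle\cdot,g\rangle f$, and $\|\cdot\|_2$ is the
Hilbert--Schmidt norm. Scalars stand for multiples of the identity. Let
\[
 \cK=\cL+A\cL,\qquad J:\C^n\to\cL,\quad Jf=\sum f_je_j .
\]
The matrices \eqref{data} make up the Gram matrix of the vectors $e_j,Ae_j$.
Hence $A'$ has the same matrices as $A$ precisely when there is an isometry
$\iota$ from $\cK$ into the space of $A'$ such that
\begin{equation}\label{inter}
 \iota\cL\subset\Dom(A'),\qquad A'\iota u=\iota Au\quad\forall u\in\cL .
\end{equation}
For a Hermitian $\rho$ with range in $\cL$, the commutator
$[A,\rho]=A\rho-(A\rho)^*$ acts in $\cK$ and has trace zero.

A \emph{scale function} of exponent $\alpha\in[0,1)$ is a function
$\delta:\R\to(0,\infty)$ such that
\begin{equation}\label{scale}
 \delta(x)\le\delta(y)\Big(1+\frac{|x-y|}{\delta(y)}\Big)^{\alpha}
 \qquad\forall x,y\in\R .
\end{equation}
It follows that $|\delta(x)-\delta(y)|\le|x-y|$, and that $\lambda\delta$
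satisfies \eqref{scale} whenever $0<\lambda\le1$. A closed set has
\emph{$\delta$-mesh} $h$ if its gaps are bounded and each gap with midpoint $c$
has length at most $h\delta(c)$. Define $\res_\delta$ in the same way as $\res$,
using the $\delta$-mesh, and let
\[
 \kappa_\delta=\min_{\rho\text{ a state}}
 \frac{\|[A,\rho]\|_1}{\tr(\delta(A)\rho)} .
\]
The choice $\delta=1$ gives back $\res$ and $\kappa$.

\begin{lemma}\label{dual}
The number $\kappa_\delta$ is the largest $c$ for which there is a Hermitian
operator $X$ on $\cK$ with $\|X\|\le1$ and
\[
 2\Im\langle Au,Xu\rangle\ge c\,\langle\delta(A)u,u\rangle
 \qquad\forall u\in\cL .
\]
\end{lemma}
\begin{proof}
We have $\|[A,\rho]\|_1=\max_X\tr(-iX[A,\rho])$ and
$\tr(-iX[A,uu^*])=2\Im\langle Au,Xu\rangle$. The operators $\rho\ge0$ with
range in $\cL$ and $\tr(\delta(A)\rho)=1$ form a compact convex set whose
extreme points have rank one. Apply the minimax theorem.
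\end{proof}

The restriction $\alpha<1$ enters only through the following bound for a sum of
Marcinkiewicz type. Put
\[
 \Psi(\theta)=8\int_\theta^\infty\frac{(1+y)^\alpha}{y^2}\,dy,\qquad\theta>0 .
\]
This is finite, and it tends to $0$ as $\theta\to\infty$.

\begin{lemma}\label{marc}
Let $0<\lambda\le1/2$. Let $\Delta_j$ be disjoint intervals with midpoints
$c_j$ and half-lengths $r_j\le\lambda\delta(c_j)$. For $t\in\R$ and $\theta>0$,
\[
 \sum_{j:\ \dist[t,\Delta_j]\ge\theta\lambda\delta(t)}
 \frac{r_j^2}{(t-c_j)^2}\le\Psi(\theta).
\]
\end{lemma}
\begin{proof}
Let $\omega=\lambda\delta$. If $j$ occurs in the sum and $x\in\Delta_j$, then
$\omega(x)\ge\omega(c_j)-\lambda r_j\ge r_j/2$ and $|x-t|\le2|c_j-t|$. So the
$j$th term is at most $4\int_{\Delta_j}\omega(x)(x-t)^{-2}dx$. Add these
bounds, apply \eqref{scale} to $\omega$, and substitute $y=|x-t|/\omega(t)$.
\end{proof}

We now compare operators with separated spectra through a Sylvester equation,
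in the manner of \cite{bdm}.

\begin{theorem}\label{upper}
Let $A$ be self-adjoint and let $\cL\subset\Dom(A)$ be finite dimensional. Then
\begin{itemize}
\item[(a)] $\res\le\pi\kappa$,
\item[(b)] $\min\{1,\res_\delta\}\le42\,\Psi(1)^{1/2}\kappa_\delta$ for every
scale function $\delta$ of exponent $\alpha<1$.
\end{itemize}
\end{theorem}
\begin{proof}
Fix a state $\rho$.

(a) Let $0<h<\res$ and $\tau=2\pi/h$. There are pairs $(A',\iota')$ and
$(A'',\iota'')$ satisfying \eqref{inter}, with spectra $h\Z$ and
$h(\Z+\frac12)$. Put $\sigma=\iota'\rho\,\iota''^*$. Then
\[
 \frac{d}{ds}\,e^{isA'}\sigma e^{-isA''}
 =ie^{isA'}\iota'[A,\rho]\iota''^*e^{-isA''} .
\]
As $e^{i\tau A'}=1$ and $e^{i\tau A''}=-1$, integration over $[0,\tau]$ gives
$2=2\|\sigma\|_1\le\tau\|[A,\rho]\|_1$. Hence $h\le\pi\kappa$.

(b) Let $0<h<\min\{1,\res_\delta\}$ and $\lambda=h/6$. The maps
$c\mapsto c\pm\lambda\delta(c)$ are increasing homeomorphisms of $\R$. We can
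therefore divide $\R$ into consecutive intervals
\[
 \Delta_k=[c_k-r_k,c_k+r_k),\qquad r_k=\lambda\delta(c_k),\qquad k\in\Z .
\]
Since $\delta$ is Lipschitz, $\frac57\le r_{k+1}/r_k\le\frac75$, and
$\frac56\le\delta/\delta(c_k)\le\frac76$ on $\Delta_k$. The interval
$(c_{k-1},c_{k+1})$ has length at most $\frac{24}{5}r_k$ and its midpoint lies
in $\Delta_k$. So $\{c_k:k\text{ even}\}$ has $\delta$-mesh $h$, and it is the
spectrum of some $A'$ satisfying \eqref{inter}.

Put $\sigma=\rho\iota^*$ and $\Gamma=[A,\rho]\iota^*$, so that
$A\sigma-\sigma A'=\Gamma$ on $\Dom(A')$. Let $E_k$ be the spectral projection
of $A$ for $\Delta_k$. For odd $k$,
\[
 E_k\sigma=\big((A-c_k)E_k\sigma-E_k\Gamma\big)(A'-c_k)^{-1}.
\]
Here $\|(A-c_k)E_k\|\le r_k$ and $\|(A'-c_k)^{-1}\|\le7/(12r_k)$, whence
\[
 \tr(E_k\rho)\le\|E_k\sigma\|_1\le3\|E_k\Gamma(A'-c_k)^{-1}\|_1 .
\]
For even $m$ and odd $k$ we have $\dist[c_m,\Delta_k]\ge\lambda\delta(c_m)$.
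Lemma~\ref{marc} thus gives
$\sum_{k\text{ odd}}r_k^2(A'-c_k)^{-2}\le\Psi(1)$, and
\[
 \sum_{k\text{ odd}}r_k\|E_kf\|\,\|(A'-c_k)^{-1}g\|
 \le\Psi(1)^{1/2}\|f\|\,\|g\|
\]
for all vectors $f,g$. Applying this to each term in the singular value
decomposition of $\Gamma$, we obtain
\[
 \sum_{k\text{ odd}}r_k\tr(E_k\rho)\le3\Psi(1)^{1/2}\|[A,\rho]\|_1 .
\]
The same holds with the parities exchanged. Since $\delta\le7r_k/h$ on
$\Delta_k$, we conclude that
$h\tr(\delta(A)\rho)\le42\Psi(1)^{1/2}\|[A,\rho]\|_1$.
\end{proof}

\section{Operators with Prescribed Spectrum}\label{low}

The converse of Theorem~\ref{upper} is the central result of the paper.

\begin{theorem}\label{lower}
Let $A$ be self-adjoint and let $\cL\subset\Dom(A)$ be finite dimensional.
\begin{itemize}
\item[(a)] Every closed set of mesh $h<\kappa/\sqrt2$ is compatible.
\item[(b)] For each $\alpha\in[0,1)$ there is $\gamma_\alpha>0$, depending only
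on $\alpha$, such that $\res_\delta\ge\gamma_\alpha\min\{1,\kappa_\delta\}$ for
every scale function $\delta$ of exponent $\alpha$.
\end{itemize}
\end{theorem}

For $n=1$ we have $\res\le2\min F=\kappa$. So the factor $1/\sqrt2$ cannot be
raised above $1$.

The proof follows four lemmas. An obstruction to compatibility is a quadratic
matrix polynomial which is positive on $S$. The first two lemmas convert it
into a family of approximate eigenvectors. The other two combine these vectors,
through a pair of Riccati equations, into a state with a small commutator.

\begin{lemma}\label{normal}
Let $C_0$ and $C_1$ be Hermitian $n\times n$ matrices. There are $0\le k\le n$,
an $n\times n$ matrix $Z$, an injective $n\times k$ matrix $V$ and a real
diagonal $k\times k$ matrix $H$, such that $ZV=VH$ and
\[
 t^2-2tC_1+C_0=(t-Z)(t-Z)^*-VV^*\qquad\forall t\in\R .
\]
\end{lemma}
\begin{proof}
For Hermitian $\Omega$ put $Z=C_1+i\Omega$ and $N=ZZ^*-C_0$. The left side then
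equals $(t-Z)(t-Z)^*-N$. Split $N=N_+-N_-$ into its positive and negative
parts, and let
\[
 \Phi(\Omega)=\tfrac1{2i}(ZN_+-N_+Z^*)+N_- .
\]
This is a continuous map of the Hermitian matrices into themselves. As
$\|\Omega\|\to\infty$ we have $N=\Omega^2+O(\|\Omega\|)$. Hence
$N_-=O(\|\Omega\|)$, $N_+=\Omega^2+O(\|\Omega\|)$ and
$\Phi(\Omega)=\Omega^3+O(\|\Omega\|^2)$. So $\tr(\Omega\Phi(\Omega))>0$ on a
large sphere, and $\Phi$ has a zero by Brouwer's theorem.

At this zero, $0=N_-\Phi(\Omega)N_-=N_-^3$. Thus $N\ge0$ and $ZN=NZ^*$. Write
$N=VV^*$ with $V$ injective. The range of $N$ is invariant under $Z$, so
$ZV=VH$ for some $H$. Since $VHV^*=ZN$ is Hermitian, so is $H$. Multiplying $V$
on the right by a unitary matrix makes $H$ diagonal.
\end{proof}

From now on $S$ is a closed set whose gaps are bounded. An \emph{$S$-system}
consists of a real matrix $H=\operatorname{diag}(x_1,\dots,x_k)$ with all
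$x_j\notin S$, and of linear maps $U:\C^k\to\cL$, $R:\C^n\to\cK$ and
$V:\C^k\to\C^n$, with $V$ injective, such that
\begin{equation}\label{system}
 AU-UH=RV,\qquad\|V(s-H)^{-1}\|\le1\quad\forall s\in S .
\end{equation}
We write $u_j$ and $v_j$ for the columns of $U$ and $V$. Thus
$(A-x_j)u_j=Rv_j$.

\begin{lemma}\label{real}
Suppose there is $q<1$ such that $\|U\|_2^2\le q\|R\|_2^2$ for every
$S$-system. Then $S$ is compatible.
\end{lemma}
\begin{proof}
Let $\cT$ be the real vector space of Hermitian operators $B$ on $\cK$ with
$\langle BAu,v\rangle=\langle Bu,Av\rangle$ for $u,v\in\cL$. Let $\cT_S$ be the
set of all $Y^*Y$, where $Y$ maps $\cK$ linearly into a Hilbert space carrying
a self-adjoint operator $D$ with
\[
 \Spec(D)\subset S,\qquad Y\cL\subset\Dom(D),\qquad DYu=YAu\quad\forall u\in\cL .
\]
Direct sums show that $\cT_S$ is a convex cone in $\cT$. It is enough to prove
that $1\in\cT_S$. Indeed, we then have \eqref{inter}, and adding a direct
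summand to $D$ makes its spectrum equal to $S$. In finite dimensions a convex
set and its closure have the same interior. So it suffices to show that
$B\in\overline{\cT_S}$ whenever $B\in\cT$ and $\|B-1\|\le\eta$, where
$0<\eta<1$ is chosen so that $(1+\eta)q\le1-\eta$.

Fix such a $B$ and put
\[
 B_0=(AJ)^*BAJ,\qquad B_1=J^*BAJ,\qquad B_2=J^*BJ .
\]
These matrices are Hermitian. We claim that there is a non-negative
$n\times n$ matrix measure $\mu$ on $S$ with
\begin{equation}\label{mom}
 B_0\ge\int t^2d\mu,\qquad B_1=\int t\,d\mu,\qquad B_2=\int d\mu .
\end{equation}
The Hermitian triples admitting such a measure form a convex cone. It is
closed, because a bound on the second moments gives tightness and convergence
of the lower moments along a subsequence, and Fatou's lemma preserves the
inequality. If the claim fails, separation yields a Hermitian polynomial
$Q(t)=Q_0+tQ_1+t^2Q_2$ with $Q_2\ge0$, $Q\ge0$ on $S$, and
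\[
 \Lambda:=\tr(Q_2B_0+Q_1B_1+Q_0B_2)<0 .
\]
After adding a small multiple of $1+t^2$, we may assume that $Q_2>0$ and that
$Q>0$ on $S$.

Apply Lemma~\ref{normal} to $Q_2^{-1/2}Q(t)Q_2^{-1/2}$. For $s\in S$ we get
$(s-Z)(s-Z)^*>VV^*$. So $s-Z$ and $s-H$ are invertible, and
$V(s-H)^{-1}=(s-Z)^{-1}V$ is a contraction. With $\hat J=JQ_2^{1/2}$, the maps
$U=\hat JV$ and $R=A\hat J-\hat JZ$ complete an $S$-system. (If $k=0$, read
$U=0$.) Expanding the traces, we find
\[
 \Lambda=\tr(R^*BR)-\tr(U^*BU)
 \ge(1-\eta)\|R\|_2^2-(1+\eta)\|U\|_2^2\ge0 .
\]
This contradiction proves \eqref{mom}.

Let $D$ be multiplication by $t$ in $L^2(\mu)$, and put $Y(Jf+AJg)=f+tg$ for
$f,g\in\C^n$. By \eqref{mom}, $\|f+tg\|^2\le\langle B(Jf+AJg),Jf+AJg\rangle$,
with equality when $g=0$. Hence $Y$ is well defined, $Y^*Y\in\cT_S$, and
$B-Y^*Y$ is non-negative and vanishes on $\cL$. It is therefore a sum of
operators $ww^*$ with $w\in\cK\ominus\cL$.

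It remains to see that these belong to $\overline{\cT_S}$. Let $\hat A$ be a
Hermitian operator on $\cK$ which agrees with $A$ on $\cL$. The set $S$ is
unbounded, and $w_s=s(s-\hat A)^{-1}w\to w$ as $|s|\to\infty$ in $S$. For
$u\in\cL$ we have $\langle(A-s)u,w_s\rangle=-s\langle u,w\rangle=0$. Taking
$Y=\langle\cdot,w_s\rangle$ and $D=s$, we get $w_sw_s^*\in\cT_S$.
\end{proof}

We need the classical spectral factorisation theorem, see
\cite[Chapter~12]{glr}. If a monic quadratic matrix polynomial $W$ is positive
definite on $\R$, then
\begin{equation}\label{fact}
 W(t)=(t-Y_+)(t-Y_+^*)=(t-Y_-)(t-Y_-^*),
\end{equation}
where $Y_+$ has its spectrum in the open upper half-plane and $Y_-$ in the open
lower half-plane. The link with extremal solutions of Riccati equations, which
we use next, is standard in control theory \cite{wi}.

\begin{lemma}\label{ricc}
Let $H=H^*$ and $G>0$ be $k\times k$ matrices. There are matrices $P_\pm>0$
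such that $P_\pm GP_\pm=1\pm i[H,P_\pm]$ and
\[
 \frac{P_++P_-}{2}\ge\frac1\pi\int_\R\big((t-H)^2+G\big)^{-1}dt .
\]
\end{lemma}
\begin{proof}
Apply \eqref{fact} to $W(t)=(t-H)^2+G$. Comparing coefficients gives
$Y_\pm=H\pm i\Omega_\pm$, with $\Omega_\pm$ Hermitian and
\begin{equation}\label{om}
 \Omega_\pm^2\mp i[H,\Omega_\pm]=G .
\end{equation}
The matrices $M_\pm=\pm iY_\pm$ have their spectra in the open left half-plane,
and $M_\pm\Omega_\pm+\Omega_\pm M_\pm^*=-(G+\Omega_\pm^2)$. Hence
\[
 \Omega_\pm=\int_0^\infty e^{sM_\pm}(G+\Omega_\pm^2)e^{sM_\pm^*}ds>0 .
\]
Put $P_\pm=\Omega_\pm^{-1}$. Multiplying \eqref{om} by $P_\pm$ on both sides
gives the required equations. Next, \eqref{fact} yields
\[
 (t-Y_-^*)^{-1}-(t-Y_+^*)^{-1}=W(t)^{-1}(Y_+-Y_-)
 =iW(t)^{-1}(\Omega_++\Omega_-).
\]
The integral of the left side over $\R$ is $2\pi i$. By operator convexity of
the inverse,
\[
 \frac1\pi\int_\R W(t)^{-1}dt=\Big(\frac{\Omega_++\Omega_-}{2}\Big)^{-1}
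 \le\frac{P_++P_-}{2}. \qedhere
\]
\end{proof}

Define $g(t)=(t-a)(b-t)$ if $t$ lies in a gap $(a,b)$ of $S$, and $g(t)=0$ if
$t\in S$.

\begin{lemma}\label{state}
For every $S$-system there is an operator $\rho\ge0$ with range in $\cL$ such
that
\[
 \|[A,\rho]\|_1\le\|R\|_2^2+\|U\|_2^2\qquad\text{and}\qquad
 \rho\ge\sum_{j=1}^kp_j\,u_ju_j^*,
\]
where
\[
 p_j=\frac1\pi\int_\R\frac{dt}{2(t-x_j)^2+g(t)} .
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{ricc} with $G=V^*V$ and put $\rho=\frac12U(P_++P_-)U^*$. For
any Hermitian $P$, \eqref{system} gives
\[
 [A,UPU^*]=RVPU^*-UPV^*R^*+U[H,P]U^* .
\]
Let $R_\pm=R\mp iUP_\pm V^*$. The equations for $P_\pm$ turn this identity into
\[
 R_\pm R_\pm^*=RR^*+UU^*\pm i[A,UP_\pm U^*].
\]
Both of these operators are non-negative, and both have trace
$\|R\|_2^2+\|U\|_2^2$. Their difference is $2i[A,\rho]$. This proves the first
inequality.

By \eqref{system}, $G\le(s-H)^2$ for $s\in S$. For $t$ in a gap $(a,b)$ it
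follows that
\[
 G\le\frac{b-t}{b-a}(a-H)^2+\frac{t-a}{b-a}(b-H)^2=(t-H)^2+g(t).
\]
Thus $(t-H)^2+G\le2(t-H)^2+g(t)$ for every real $t$. Inverting and integrating,
we get $\frac12(P_++P_-)\ge\operatorname{diag}(p_1,\dots,p_k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
In both parts we check the hypothesis of Lemma~\ref{real}. Given an $S$-system,
let $\rho$ be as in Lemma~\ref{state}.

(a) We may assume $h>0$. Since $g\le h^2/4$, we have $p_j\ge\sqrt2/h$. Hence
\[
 \frac{\sqrt2\,\kappa}{h}\|U\|_2^2\le\kappa\tr\rho\le\|R\|_2^2+\|U\|_2^2 ,
\]
and we can take $q=(\sqrt2\,\kappa/h-1)^{-1}<1$.

(b) Choose $\theta$ so that $\Psi(\theta)\le1/32$, and put
$\gamma_\alpha=1/(40(2+\theta))$. We may assume $\kappa_\delta>0$. Let $S$ have
$\delta$-mesh $h=\gamma_\alpha\min\{1,\kappa_\delta\}$. We must control the part
of $u_j$ which lies at energies where $\delta$ is much smaller than it is near
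$x_j$.

Consider a gap $\Delta$ with midpoint $c$ and half-length $r$. Then
$r\le\delta(c)/4$. Put
\[
 \mathcal F_\Delta=\{t\in\R:(2+\theta)\delta(t)<\delta(c)\}.
\]
For $t\in\mathcal F_\Delta$ we have
$|t-c|\ge\delta(c)-\delta(t)\ge\delta(c)/2\ge2r$. Therefore
\[
 \dist[t,\Delta]\ge\tfrac12|t-c|\qquad\text{and}\qquad
 \dist[t,\Delta]\ge\tfrac34\delta(c)-\delta(t)\ge\tfrac14\theta\delta(t).
\]
Also $\sum_{x_j\in\Delta}v_jv_j^*\le4r^2$, by \eqref{system} at an endpoint of
$\Delta$. Let $\chi_j$ be the indicator function of $\mathcal F_\Delta$ for the
gap containing $x_j$. Lemma~\ref{marc} with $\lambda=1/4$ now gives
\[
 \Xi(t):=\sum_j\chi_j(t)\frac{v_jv_j^*}{(t-x_j)^2}\le16\Psi(\theta)\le\frac12
 \qquad\forall t\in\R .
\]
Let $E$ be the spectral measure of $A$. Since $(A-x_j)u_j=Rv_j$,
\[
 \sum_j\|\chi_j(A)u_j\|^2=\int_\R\tr\big(\Xi(t)R^*E(dt)R\big)
 \le\tfrac12\|R\|_2^2 .
\]

Suppose that $x_j\in\Delta$. Then $2(t-x_j)^2+g(t)\le9r^2$ for $t\in\Delta$, so
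$p_j\ge2/(9\pi r)\ge1/(8h\delta(c))$. Outside $\mathcal F_\Delta$ we have
$\delta\ge\delta(c)/(2+\theta)$. It follows that
\[
 \tr(\delta(A)\rho)\ge\frac{1}{8(2+\theta)h}
 \sum_j\big(\|u_j\|^2-\|\chi_j(A)u_j\|^2\big).
\]
As $\kappa_\delta\ge40(2+\theta)h$, we arrive at
\[
 5\big(\|U\|_2^2-\tfrac12\|R\|_2^2\big)\le\kappa_\delta\tr(\delta(A)\rho)
 \le\|R\|_2^2+\|U\|_2^2 .
\]
So we can take $q=7/8$.
\end{proof}

Because the constants do not depend on $n$, the result passes to infinite
dimensions.

\begin{theorem}\label{time}
Let $T$ be a densely defined symmetric operator in a Hilbert space $\cH_0$, or
let $T=A\!\upharpoonright\!\cL$ and $\cH_0=\cK$. Suppose that for some $c>0$
and some $X=X^*$ with $\|X\|\le1$,
\begin{equation}\label{mourre}
 2\Im\langle Tu,Xu\rangle\ge c\|u\|^2\qquad\forall u\in\Dom(T).
\end{equation}
\begin{itemize}
\item[(a)] Every closed set of mesh $h<c/\sqrt2$ is the spectrum of a
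self-adjoint extension of $T$ in a Hilbert space containing $\cH_0$.
\item[(b)] For $\ell=18/c$ there are a Hilbert space $\mathcal G$ and an
isometry $\mathcal I:\cH_0\to L^2((0,\ell);\mathcal G)$ such that
$\mathcal Iu\in H^1_0((0,\ell);\mathcal G)$ and $\mathcal ITu=-i(\mathcal Iu)'$
for all $u\in\Dom(T)$.
\end{itemize}
Conversely, if an isometry as in \textup{(b)} exists for some $\ell>0$, then
\eqref{mourre} holds for a suitable $X$ with $c=2/\ell$.
\end{theorem}
\begin{proof}
(a) For $T=A\!\upharpoonright\!\cL$, combine Lemma~\ref{dual} and
Theorem~\ref{lower}. Let $T$ be densely defined and let $S$ be the given set.
For each finite dimensional $\cL\subset\Dom(T)$, the operator
$T\!\upharpoonright\!\cL$ has a Hermitian extension to $\cL+T\cL$. So the first
case provides $A_\cL$ with spectrum $S$ and an isometry $\iota_\cL$ as in
\eqref{inter}. Extend $\iota_\cL$ by zero to $\cH_0$.

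The maps $f\mapsto\iota_\cL^*f(A_\cL)\iota_\cL$ on $C(S\cup\{\infty\})$ are
positive contractions. As $\cL$ increases, a subnet converges pointwise in the
weak operator topology, and the limit is positive and unital. By Naimark's
dilation theorem it is the compression to $\cH_0$ of $f\mapsto\int f\,dE$, for
a spectral measure $E$ on $S\cup\{\infty\}$ in a larger space.

Let $\varphi(t)=(t+i)^{-1}$, $u\in\Dom(T)$ and $w=(T+i)u$. Once $u\in\cL$, we
have $\|\varphi(A_\cL)\iota_\cL w-\iota_\cL u\|^2=0$. Expanding the square and
passing to the limit gives $(\int\varphi\,dE)w=u$. In particular
$E(\{\infty\})u=0$, so $\cH_0$ lies in the range of $E(S)$. In this range,
$\int_St\,dE$ is a self-adjoint extension of $T$. A direct summand makes its
spectrum equal to $S$.

(b) Let $\tau=9/c$ and $h=2\pi/\tau<c/\sqrt2$. Take extensions $A'$ and $A''$
with spectra $h\Z$ and $h(\Z+\frac12)$. Embed their spaces in one Hilbert space
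$\mathcal G$ so that the two copies of $\cH_0$ coincide. Put
\[
 (\mathcal If)(s)=\frac{e^{isA'}f-e^{isA''}f}{2\sqrt\tau},
 \qquad0\le s\le2\tau .
\]
The first term is $\tau$-periodic and the second is $\tau$-antiperiodic. They
are therefore orthogonal in $L^2$, and $\mathcal I$ is an isometry. For
$u\in\Dom(T)$ the function $\mathcal Iu$ is continuously differentiable,
vanishes at $0$ and $2\tau$, and has derivative $i\mathcal ITu$.

For the converse, take $X=\mathcal I^*(2s/\ell-1)\mathcal I$ and integrate by
parts.
\end{proof}

\section{Stability of the Resolution}\label{noise}

We now allow errors in the data. Define $\res_{\delta,\varepsilon}$ in the same
way as $\res_\delta$, except that the matrices $A_p'$ of the competing operator
need only satisfy
\[
 \|A_p'-A_p\|\le\varepsilon,\qquad p=0,1,2 .
\]
This quantity depends on the basis. For an $n\times n$ matrix $P\ge0$ put
\[
 \mathcal N_\varepsilon(P)=\|[A,JPJ^*]\|_1
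 +\sqrt\varepsilon\,\big(\|JP\|_1+\|AJP\|_1\big)+\varepsilon\tr P ,
\]
and let
\[
 \kappa_{\delta,\varepsilon}=\min_{0\ne P\ge0}
 \frac{\mathcal N_\varepsilon(P)}{\tr(\delta(A)JPJ^*)} .
\]

\begin{theorem}\label{stab}
For each $\alpha\in[0,1)$ there is a constant $C_\alpha$ with the following
property. Let $A$ be self-adjoint, let $e_1,\dots,e_n\in\Dom(A)$ be linearly
independent, and let $\delta$ be a scale function of exponent $\alpha$ with
$\delta(0)\le1$. Then, for all $\varepsilon\ge0$,
\[
 C_\alpha^{-1}\min\{1,\kappa_{\delta,\varepsilon}\}
 \le\min\{1,\res_{\delta,\varepsilon}\}
 \le C_\alpha\min\{1,\kappa_{\delta,\varepsilon}\}.
\]
\end{theorem}
\begin{proof}
We compare the inexact problem with an exact one. In $\cH\oplus\C^n\oplus\C^n$
let
\[
 A^\varepsilon=A\oplus\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
 J^\varepsilon f=(Jf,\sqrt\varepsilon f,0).
\]
The matrices of this pair are $A_0+\varepsilon$, $A_1$ and $A_2+\varepsilon$.
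Denote its quantities $\res_\delta$ and $\kappa_\delta$ by $\res^\varepsilon$
and $\kappa^\varepsilon$. For $\rho=J^\varepsilon P(J^\varepsilon)^*$,
\[
 [A^\varepsilon,\rho]=\begin{pmatrix}
 [A,JPJ^*]&\sqrt\varepsilon AJP&-\sqrt\varepsilon JP\\
 -\sqrt\varepsilon P(AJ)^*&0&-\varepsilon P\\
 \sqrt\varepsilon PJ^*&\varepsilon P&0\end{pmatrix}.
\]
The trace norm of a block matrix lies between the largest and the sum of the
trace norms of its blocks. Hence
$\frac14\mathcal N_\varepsilon(P)\le\|[A^\varepsilon,\rho]\|_1
\le2\mathcal N_\varepsilon(P)$. Moreover,
\[
 \tr(\delta(A^\varepsilon)\rho)=\tr(\delta(A)JPJ^*)
 +\tfrac12\big(\delta(1)+\delta(-1)\big)\varepsilon\tr P
\]
and $\delta(\pm1)\le2$. Therefore
\begin{equation}\label{kk}
 \tfrac1{12}\min\{1,\kappa_{\delta,\varepsilon}\}\le\kappa^\varepsilon
 \le2\kappa_{\delta,\varepsilon}.
\end{equation}
Clearly $\res_{\delta,\varepsilon}\ge\res^\varepsilon$. So the left inequality
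of the theorem follows from Theorem~\ref{lower}(b).

For the right inequality, let $S$ have $\delta$-mesh $h\le1$. A gap of
half-length $r$ containing $x$ satisfies $2r\le h(\delta(x)+r)$, so
$\dist[x,S]\le h\delta(x)$. Thus $S$ contains points $s_1,s_2,s_3$ within $3h$
of $-2,0,2$ respectively. At the nodes $-2,0,2$, the weights with moments
$1,0,1$ are $\frac18,\frac34,\frac18$, which are positive. By continuity of the
inverse Vandermonde matrix, there are absolute constants $0<h_0\le1$ and
$K\ge1$ with the following property. If $h\le h_0$ and the $E_p$ are Hermitian
with $\|E_p\|\le\varepsilon$, then the equations
\[
 \sum W_j=K\varepsilon+E_2,\qquad\sum s_jW_j=E_1,\qquad
 \sum s_j^2W_j=K\varepsilon+E_0
\]
have a solution with $W_1,W_2,W_3\ge0$.

Now let $h<\min\{h_0,\res_{\delta,\varepsilon}\}$. Take $A'$ with spectrum $S$
and a map $J'$ giving matrices $A_p'$ within $\varepsilon$ of $A_p$. Put
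$E_p=A_p-A_p'$. The operator $A'\oplus s_1\oplus s_2\oplus s_3$, with each
$s_j$ acting in $\C^n$, has spectrum $S$. With the map
$f\mapsto(J'f,W_1^{1/2}f,W_2^{1/2}f,W_3^{1/2}f)$ it has exactly the matrices of
$(A^{K\varepsilon},J^{K\varepsilon})$. Hence
$\min\{h_0,\res_{\delta,\varepsilon}\}\le\res^{K\varepsilon}$. Finally, apply
Theorem~\ref{upper}(b) and note that
$\kappa^{K\varepsilon}\le2\kappa_{\delta,K\varepsilon}
\le2K\kappa_{\delta,\varepsilon}$ by \eqref{kk}.
\end{proof}

Let us compare this with \eqref{bs}. Take $\delta=1$ and $\varepsilon\le1$, and
suppose that $\|Au\|\le\|u\|$ on $\cL$. For an orthonormal basis,
\[
 \kappa+\sqrt\varepsilon\le\kappa_{1,\varepsilon}\le\kappa+3\sqrt\varepsilon .
\]
So the square root in \eqref{bs} is forced by the data, whatever the method.
For a general basis,
$\kappa_{1,\varepsilon}\le\kappa+2\beta^{-1}\sqrt\varepsilon
+\beta^{-2}\varepsilon$, but this bound can be far too large. Adding a vector
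to the basis never increases $\kappa_{1,\varepsilon}$, however small it makes
$\beta$.

\begin{remark}\rm
For $\delta=1$, the number $\kappa^\varepsilon$ can be estimated from the
inexact data. Let $\tilde A_p$ be Hermitian and within $\varepsilon$ of $A_p$.
The $2n\times2n$ Gram matrix formed from $\tilde A_0+3\varepsilon$, $\tilde A_1$
and $\tilde A_2+3\varepsilon$ lies between one and five times that of
$(A^\varepsilon,J^\varepsilon)$. For fixed $P$, both $\|[A,JPJ^*]\|_1$ and
$\tr(JPJ^*)$ are increasing and homogeneous functions of the Gram matrix. So
the constant $\kappa$ of these three matrices is within a factor $5$ of
$\kappa^\varepsilon$.
\end{remark}

\section{Case Study}\label{case}

\subsection{A residual of rank one}
Let $e_1,\dots,e_n,w$ be orthonormal and let $A$ be any self-adjoint operator
with $Ae_j=4je_j+w$. For $u=\sum f_ke_k$ and $x\in\R$,
\[
 y^2:=\|(A-x)u\|^2=\sum(4k-x)^2|f_k|^2+\Big|\sum f_k\Big|^2 .
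\]
Choose $j\in\{1,\dots,n\}$ with $4j$ nearest to $x$. Then
$|4k-x|\ge4|k-j|-2$ for $k\ne j$. Hence $\sum_{k\ne j}|f_k|^2\le y^2/4$ and, by
the Schwarz inequality,
\[
 |f_j|^2\le\Big(1+\sum_{k\ne j}\frac1{(4k-x)^2}\Big)y^2
 \le\Big(1+\frac{\pi^2}{16}\Big)y^2 .
\]
So $F(x)\ge1/\sqrt2$ for all $x$, and no solution of (Q) comes closer than
$1/\sqrt2$ to the real axis.

On the other hand, let $\rho=n^{-1}\sum e_je_j^*$ and $e=\sum e_j$. Then
$[A,\rho]=n^{-1}(we^*-ew^*)$ has trace norm $2/\sqrt n$. Theorem~\ref{upper}
gives $\res\le2\pi/\sqrt n$. Thus \eqref{main} would be false, with any
constants, if only states of rank one were allowed.

\subsection{The Laplacian seen from a ball}
Let $A=-\Delta$ in $L^2(\R^d)$. Let $\cL$ be any finite dimensional space of
$H^2$ functions supported in the ball $|y|\le\ell$, for example a conforming
finite element space. The function
\[
 \delta(x)=\big(\ell^{-2}|x|+\ell^{-4}\big)^{1/2}
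\]
satisfies \eqref{scale} with $\alpha=1/2$. We claim that $\kappa_\delta\ge1/4$.

Put $\omega(\xi)=(|\xi|^2+\ell^{-2})^{1/2}$, so that $\delta(A)$ is the Fourier
multiplier $\omega/\ell$. Let $m_k$ be the Fourier multiplier $\xi_k/\omega$.
Let $b_k$ be multiplication by $y_k$ inside the ball and by $0$ outside it. The
operator
\[
 X=\frac1{2\ell}\sum_{k=1}^d(b_km_k+m_kb_k)
\]
is Hermitian, and $\|X\|\le1$ by the Schwarz inequality. For $u\in\cL$, both
$u$ and $Au$ are supported in the ball, so $b_k$ acts on them as
$i\partial/\partial\xi_k$. This gives
\[
 2\Im\langle Au,Xu\rangle=\frac2\ell\int\frac{|\xi|^2}{\omega}|\hat u|^2d\xi
 \ge\frac2\ell\int\Big(\omega-\frac1\ell\Big)|\hat u|^2d\xi .
\]
By the Schwarz inequality in $y_1$, the slab $|\xi_1|\le1/\ell$ carries at most
a fraction $2/\pi$ of $\|\hat u\|^2$. Therefore
\[
 \ell\int\omega|\hat u|^2d\xi
 \ge\Big(\frac2\pi+\sqrt2\Big(1-\frac2\pi\Big)\Big)\|u\|^2\ge\frac87\|u\|^2 .
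\]
So $2\Im\langle Au,Xu\rangle\ge\frac14\langle\delta(A)u,u\rangle$. Compressing
$X$ to $\cK$ and using Lemma~\ref{dual} proves the claim.

By Theorem~\ref{lower}(b) there is an absolute constant $\gamma>0$ such that
every closed set of $\delta$-mesh $2\gamma$ is compatible. It does not depend
on $d$, $\ell$ or $\cL$. For instance, the matrices of $-\Delta$ on $\cL$ are
exactly those of a self-adjoint operator with spectrum
\[
 (-\infty,0]\cup\{(\gamma k/\ell)^2:k=1,2,\dots\},
\]
however far the finite element space is refined.

The order of $\delta$ is correct at every energy $x\ge0$. Fix a non-zero smooth
function $\phi$ supported in the unit ball. If $\cL$ contains
$e^{i\sqrt x\,y_1}\phi(y/\ell)$, then $F(x)\le C\delta(x)$ with $C$ depending
only on $\phi$. Every compatible set then has a point within $C\delta(x)$ of
$x$.

\begin{thebibliography}{99}

\bibitem{bdm} R.~Bhatia, C.~Davis, A.~McIntosh, Perturbation of spectral
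subspaces and solution of linear operator equations, \emph{Linear Algebra
Appl.} 52/53 (1983) 45--67.

\bibitem{bost} L.~Boulton, M.~Strauss, Stability of quadratic projection
methods, arXiv:math/0606721.

\bibitem{co} A.~Connes, Classification of injective factors, \emph{Ann. of
Math.} 104 (1976) 73--115.

\bibitem{da} E.~B.~Davies, Spectral enclosures and complex resonances for
general self-adjoint operators, \emph{LMS J. Comput. Math.} 1 (1998) 42--74.

\bibitem{dapl} E.~B.~Davies, M.~Plum, Spectral pollution, \emph{IMA J. Numer.
Anal.} 24 (2004) 417--438.

\bibitem{dema} V.~A.~Derkach, M.~M.~Malamud, Generalized resolvents and the
boundary value problems for Hermitian operators with gaps, \emph{J. Funct.
Anal.} 95 (1991) 1--95.

\bibitem{glr} I.~Gohberg, P.~Lancaster, L.~Rodman, \emph{Matrix Polynomials},
Academic Press, New York, 1982.

\bibitem{jiza} A.~Jindal, A.~Zalar, Operator Fej\'er--Riesz theorems with gaps
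and degree bounds, arXiv:2611.02967.

\bibitem{jomu} P.~E.~T.~J\o rgensen, P.~S.~Muhly, Self adjoint extensions
satisfying the Weyl operator commutation relations, \emph{J. Analyse Math.} 37
(1980) 46--99.

\bibitem{ka} T.~Kato, Smooth operators and commutators, \emph{Studia Math.} 31
(1968) 535--546.

\bibitem{kr} M.~G.~Krein, The theory of self-adjoint extensions of semi-bounded
Hermitian transformations and its applications I, \emph{Mat. Sbornik} 20 (1947)
431--495.

\bibitem{le} N.~J.~Lehmann, Optimale Eigenwerteinschlie\ss ungen, \emph{Numer.
Math.} 5 (1963) 246--272.

\bibitem{lesh} M.~Levitin, E.~Shargorodsky, Spectral pollution and second order
relative spectra for self-adjoint operators, \emph{IMA J. Numer. Anal.} 24
(2004) 393--416.

\bibitem{mnw} H.~N.~Mhaskar, F.~J.~Narcowich, J.~D.~Ward, Spherical
Marcinkiewicz--Zygmund inequalities and positive quadrature, \emph{Math. Comp.}
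70 (2001) 1113--1130.

\bibitem{mo} E.~Mourre, Absence of singular continuous spectrum for certain
self-adjoint operators, \emph{Comm. Math. Phys.} 78 (1981) 391--408.

\bibitem{sh1} E.~Shargorodsky, Geometry of higher order relative spectra and
projection methods, \emph{J. Operator Theory} 44 (2000) 43--62.

\bibitem{sh2} E.~Shargorodsky, On the limit behaviour of second order relative
spectra of self-adjoint operators, \emph{J. Spectr. Theory} 3 (2013) 535--552.

\bibitem{wi} J.~C.~Willems, Least squares stationary optimal control and the
algebraic Riccati equation, \emph{IEEE Trans. Automat. Control} 16 (1971)
621--634.

\bibitem{za} A.~Zalar, Matrix Fej\'er--Riesz theorem with gaps,
arXiv:1503.06034.

\bibitem{zime} S.~Zimmermann, U.~Mertins, Variational bounds to eigenvalues of
self-adjoint eigenvalue problems with arbitrary spectrum, \emph{Z. Anal.
Anwendungen} 14 (1995) 327--345.

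\end{thebibliography}

\end{document}
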